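\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\pair}[1]{\left\langle#1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Optimal sampling for drift estimation]
{Optimal sampling for drift estimation in the mixing of two fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X(t)=\theta t+\sigma B^{H_1}(t)+B^{H_2}(t)$, $t\in[0,T]$, with independent fractional Brownian motions and known $\sigma>0$, $0<H_1<H_2<1$. For fixed $T$ we prove that the least Fisher information about $\theta$ that is lost by keeping only $n$ values of the path is asymptotic to
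$$|\zeta(-2H_1)|\,\sigma^2\Big(\int_0^T|h_T'(t)|^{1/(1+H_1)}dt\Big)^{2+2H_1}n^{-1-2H_1},$$
where $h_T$ is the weight of the continuous-time maximum likelihood estimator. We give sampling times that attain this bound. Equidistant sampling loses an amount of order $1/n$ if $H_1\ne\frac12$. The result follows from a solution of the Sacks--Ylvisaker design problem for Gaussian noise with stationary increments and a nondegenerate spectral density of fractional type, with any index $H\in(0,1)$, for weights that are continuously differentiable inside the interval and satisfy a growth bound at its ends.
\end{abstract}

\maketitle

\section{Introduction. The elements of spectral calculus for fractional noise}\label{intro}

This paper concerns the model
\begin{equation}\label{model}
X(t)=\theta t+\sigma B^{H_1}(t)+B^{H_2}(t),\quad t\in[0,T],
\end{equation}
in which the two fractional Brownian motions (fBm) are independent, $0<H_1<H_2<1$, $\sigma>0$, and only $\theta\in\R$ is unknown. The maximum likelihood estimator (MLE) based on the whole path was found in \cite{CCK} for a Wiener process mixed with an fBm, in \cite{Mi} for $H_1>\frac12$ and $H_2-H_1>\frac14$, and in \cite{MV} without the last restriction. It can be written as $\I_T^{-1}\int_0^Th_T\,dX$, where $\I_T$ is the Fisher information and the weight $h_T$ solves an integral equation. For $H_1>\frac12$ it is the mean-square limit of estimators from discrete samples \cite{MRS}, and a method for computing $h_T$ is given in \cite{MRY}. We ask how much information must be lost when only $n$ values of $X$ can be recorded, and where these values should be taken.

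This is an instance of the design problem of Sacks and Ylvisaker \cite{SY1}. They solved it asymptotically for noise that behaves locally like a Wiener process. The solution was extended to integrated noise of this kind, see \cite{SY3}, \cite{Ri1} and the references there. For fractional noise and smooth weights, the error along regular sequences of designs was computed in \cite{Be}, \cite{IL}, \cite{St}, and the order of the minimal error is known \cite{Ri2}. To our knowledge, it has remained open for $H\ne\frac12$ whether irregular designs can do better by a constant factor. The classical argument uses the Markov property to split the error into contributions of separate gaps between the observations, and it does not apply to fBm. In \eqref{model} there is a second difficulty, since $h_T$ is not explicit and is singular at $0$ and $T$.

We prove a sharp lower bound for arbitrary designs and every $H\in(0,1)$ (Theorem \ref{lower}). We then find the optimal constant, the limit distribution of all asymptotically optimal designs, and, for smooth weights, explicit optimal designs (Theorem \ref{optimal}). These results hold under the conditions (A) and (B) below. We verify the conditions for \eqref{model} with all $H_1<H_2$ and all $T$ (Theorem \ref{mixing}). For $H_1\neq\frac12$ it turns out that $n$ well-placed observations are worth an order of $n^{1+2H_1}$ equidistant ones (Theorem \ref{equi}). Throughout, $T$ is fixed and $n\to\infty$.

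We now fix the notation. Put $\widehat g(\lambda)=\int e^{i\lambda t}g(t)dt$. Let $Y$ be a centered Gaussian process with stationary increments, $Y(0)=0$, and with spectral density $f$. This means that $f\ge0$ is even, $\int f(\lambda)(1+\lambda^2)^{-1}d\lambda<\infty$, and for step functions $g$
$$\mathsf E\Big(\int g\,dY\Big)^2=\|g\|^2:=\int_\R|\widehat g(\lambda)|^2f(\lambda)d\lambda.$$
The corresponding scalar product is $\pair{\cdot,\cdot}$. For $Y=B^H$ the density is
$$f_H(\lambda)=c_H|\lambda|^{1-2H},\qquad 2\pi c_H=\Gamma(2H+1)\sin\pi H,$$
and we write $\|\cdot\|_H$ and $\pair{\cdot,\cdot}_H$. For compactly supported functions of bounded variation,
\begin{equation}\label{BV}
\pair{g_1,g_2}_H=-\frac12\iint|x-y|^{2H}dg_1(x)dg_2(y).
\end{equation}
Our condition on the noise is the following.

\smallskip
\noindent(A) \emph{There are $H\in(0,1)$ and $\sigma>0$ such that $f(\lambda)/f_H(\lambda)\to\sigma^2$ as $|\lambda|\to\infty$, and $\lambda^2/f(\lambda)$ is locally integrable.}
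\smallskip

\noindent In \eqref{model} we have $f=\sigma^2f_{H_1}+f_{H_2}$, so (A) holds with $H=H_1$. Put
$$s=H+\tfrac12,\qquad\kappa=\frac1{1+H},\qquad Z_s=\sum_{k\ne0}|2\pi k|^{-2s},\qquad z_H=2\pi c_HZ_s.$$
The functional equation of the Riemann zeta function gives $z_H=|\zeta(-2H)|$. In particular, $z_{1/2}=\frac1{12}$.

Let $\HH_T$ be the completion, in the norm $\|\cdot\|$, of the step functions supported in $[0,T]$. By Parseval's identity and the Cauchy--Schwarz inequality, for such step functions and for $\psi\in C_c^\infty(\R)$,
\begin{equation}\label{dual}
\Big|\int g\psi'\Big|\le\|g\|\,\|\psi\|_*,\qquad\|\psi\|_*^2:=\frac1{(2\pi)^2}\int_\R|\widehat\psi(\lambda)|^2\frac{\lambda^2}{f(\lambda)}d\lambda<\infty.
\end{equation}
Thus the elements of $\HH_T$ are distributions supported in $[0,T]$, and \eqref{dual} extends to them. Write $d(t)=\min(t,T-t)$. Our condition on a weight $h\in\HH_T$ is the following.

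\smallskip
\noindent(B) \emph{The restriction of $h$ to $(0,T)$ is continuously differentiable, and $|h'|\le Cd^{\beta-H-1}$ for some $\beta\in(0,1]$.}
\smallskip

\noindent We say that $(\mathrm B_\infty)$ holds if, in addition, this restriction is smooth and $|h^{(k)}|\le C_kd^{\beta-H-k}$ for all $k\ge1$.

Since $\|\ind{[0,x]}\|\le Cx^H$ for $x\le T$, any function on $(0,T)$ with the bound in (B) is integrable and belongs to $\HH_T$. Indeed, it equals
$$h(T/2)\ind{[0,T]}-\int_0^{T/2}h'(x)\ind{[0,x]}dx+\int_{T/2}^Th'(x)\ind{[x,T]}dx,$$
and the integrals converge in $\HH_T$. No nonzero element of $\HH_T$ is supported in $\{0,T\}$, because $\int^\infty\lambda^{1-2H}d\lambda=\infty$. So under (B) we may identify $h$ with its restriction. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

Section \ref{main} treats the design problem under (A) and (B) and then applies the solution to \eqref{model}. Three auxiliary estimates are proved in Section \ref{app}.

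\section{Main problem}\label{main}

Assume (A) and consider the regression model
$$X(t)=\theta G(t)+Y(t),\qquad G(t)=\pair{h,\ind{[0,t]}},\quad t\in[0,T],$$
with $0\ne h\in\HH_T$. By the Cameron--Martin theorem, these are exactly the nonzero signals $G$ for which the laws of $X$ for different $\theta$ are equivalent. A \emph{design} is a finite set $D\subset(0,T]$. Let $P_D$ be the orthogonal projection onto the span of $\{\ind{[0,t]}:t\in D\}$. Let $\I_T$ and $\I(D)$ be the Fisher information in the whole path and in the sample $\{X(t):t\in D\}$. We study
$$\Delta(D)=\I_T-\I(D),\qquad\Delta_n=\inf\{\Delta(D):\#D\le n\}.$$

\begin{lemma}\label{basic}
We have $\I_T=\|h\|^2$ and $\Delta(D)=\|h-P_Dh\|^2$. If $\I(D)>0$, the MLE $\widehat\theta_D$ based on the sample has the law $N(\theta,1/\I(D))$. If $h\in C^1(0,T)$ and $\psi\in W^{s,2}(\R)$ has compact support in $(0,T)$ and vanishes on $D$, then
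\begin{equation}\label{test}
\Big|\int h'\psi\Big|\le\Delta(D)^{1/2}\,\|\psi\|_*.
\end{equation}
\end{lemma}
\begin{proof}
The log-likelihood of the path is $\theta\int h\,dX-\frac12\theta^2\|h\|^2$. Since $\pair{P_Dh,\ind{[0,t]}}=G(t)$ for $t\in D$, the log-likelihood of the sample is the same expression with $P_Dh$ in place of $h$. This gives the first two claims.

Apply \eqref{dual} to $g=h-P_Dh$ and to mollifications of $\psi$. They converge to $\psi$ in $\|\cdot\|_*$, and also uniformly because $s>\frac12$. The derivative of $P_Dh$ is a measure on $D\cup\{0\}$, where $\psi=0$. In the limit we obtain \eqref{test}.
\end{proof}

The following exact inequality replaces the Markov property. It says that the rectangle rule is the best quadrature formula in a periodic Sobolev space of fractional order, even if negative weights are allowed. For an $L$-periodic function $\psi=\sum_kb_ke^{i\lambda_kt}$, where $\lambda_k=2\pi k/L$, put
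$$A(\psi)=L\sum_k|\lambda_k|^{2s}|b_k|^2.$$

\begin{lemma}\label{circle}
Let $\frac12<s<\frac32$. Let $x_1,\dots,x_m$ be distinct points of $\R/\Z$, let $w_1,\dots,w_m$ be real numbers with sum $1$, and put $\mu_k=\sum_jw_je^{-2\pi ikx_j}$. Then
\begin{equation}\label{rect}
\sum_{k\ne0}\frac{|\mu_k|^2}{|2\pi k|^{2s}}\ge Z_sm^{-2s}.
\end{equation}
Consequently, for any $m$ points of $\R/L\Z$ there is a continuous real $L$-periodic function $\psi$ that vanishes at these points and satisfies
\begin{equation}\label{bump}
A(\psi)=\int_0^L\psi\ge Z_sL\,(L/m)^{2s}.
\end{equation}
\end{lemma}
\begin{proof}
By scaling we may take $L=1$. Put $\mu=\sum_jw_j\delta_{x_j}$. The points divide the circle into arcs of lengths $\ell_1,\dots,\ell_m$. Fix $a>0$.

Suppose first that $s\le1$. On an arc of length $\ell$ and with midpoint $y$, put $\varphi(t)=\cosh(a(t-y))/\cosh(a\ell/2)$. Then $\varphi$ is continuous and equals $1$ at every $x_j$, so $\int\varphi\,d\mu=1$. By concavity of $\tanh$,
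$$\int_0^1(\varphi'^2+a^2\varphi^2)=\sum_j2a\tanh\frac{a\ell_j}2\le2am\tanh\frac a{2m}.$$
The Cauchy--Schwarz inequality for Fourier series now gives
$$\sum_{k\in\Z}\frac{|\mu_k|^2}{\lambda_k^2+a^2}\ge\frac1{2am}\coth\frac a{2m}=\sum_{k\in\Z}\frac1{m^2\lambda_k^2+a^2}.$$
The terms with $k=0$ on the two sides are equal, and we remove them. For $s=1$, let $a\to0$. For $s<1$, integrate against $a^{1-2s}da$ and use that $\int_0^\infty a^{1-2s}(\lambda^2+a^2)^{-1}da$ is a constant multiple of $|\lambda|^{-2s}$. In both cases we get \eqref{rect}.

Suppose now that $s>1$, and put $K_a(\lambda)=\lambda^{-2}(\lambda^2+a^2)^{-1}$. On an arc of length $\ell$, with coordinate $u\in[0,\ell]$, define
$$\varphi(u)=\sum_{k\ne0}K_a(\lambda_k/\ell)\big(1-\cos(\lambda_ku/\ell)\big).$$
Both $\varphi$ and $\varphi'$ vanish at the ends of every arc, so $\varphi\in W^{2,2}(\R/\Z)$. By orthogonality of the trigonometric system on each arc,
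$$\int_0^1\varphi=\int_0^1(\varphi''^2+a^2\varphi'^2)=\Sigma_a:=\sum_j\ell_j\sum_{k\ne0}K_a(\lambda_k/\ell_j).$$
Let $\varphi_k$ be the Fourier coefficients of $\varphi$ on the whole circle. Since $\int\varphi\,d\mu=0$ and $\mu_0=1$,
$$\Sigma_a=\varphi_0=-\sum_{k\ne0}\varphi_k\overline{\mu_k}\le\Sigma_a^{1/2}\Big(\sum_{k\ne0}K_a(\lambda_k)|\mu_k|^2\Big)^{1/2}.$$
Thus $\sum_{k\neq0}K_a(\lambda_k)|\mu_k|^2\ge\Sigma_a$. The integral $\int_0^\infty K_a(\lambda)a^{3-2s}da$ is a constant multiple of $|\lambda|^{-2s}$. Hence the left-hand side of \eqref{rect} is at least $Z_s\sum_j\ell_j^{2s+1}$, and this is at least $Z_sm^{-2s}$ by convexity.

Finally, choose weights that minimize the left-hand side of \eqref{rect}, and let $E$ be the minimum. By the Lagrange conditions, the function
$$v(t)=\sum_{k\ne0}|\lambda_k|^{-2s}\mu_ke^{i\lambda_kt}$$
takes the same value at all $x_j$. This value is $\int v\,d\mu=E$. So $\psi=E-v$ vanishes at all $x_j$, and $A(\psi)=\int_0^1\psi=E$.
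\end{proof}

We now localize this inequality. The designs in the next theorem are not assumed to be regular in any way.

\begin{theorem}\label{lower}
Assume {\rm(A)}, and let $h\in\HH_T$ be continuously differentiable on $(0,T)$. Let $D_n$ be designs such that the measures $\nu_n=n^{-1}\sum_{t\in D_n}\delta_t$ converge weakly on $[0,T]$ to a finite measure $\nu$. Let $p$ be the density of the absolutely continuous part of $\nu$. Then, with the convention $0/0=0$,
$$\liminf_{n\to\infty}n^{1+2H}\Delta(D_n)\ge z_H\sigma^2\int_0^T\frac{h'(t)^2}{p(t)^{1+2H}}\,dt.$$
The same holds along subsequences.
\end{theorem}
\begin{proof}
Fix $\eps>0$ and $[a,b]\subset(0,T)$, and divide $[a,b]$ into closed intervals $Q$ of equal length $L$. Let $\rho_Q$ be the value of $h'$ at the center of $Q$. Choose smooth functions $0\le\chi_Q\le1$ supported in the interior of $Q$. Put
$$q_Q=\Big(\frac{\nu(Q)}L+2\eps\Big)^{-2s},\qquad S=Z_sL\sum_Q\rho_Q^2q_Q,\qquad\eta^2=\sum_Q\int_Q(h'\chi_Q-\rho_Q)^2.$$
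We may assume that $S>0$.

\emph{Step 1: periodic test functions.} Regard $Q$ as a circle, and add to $D_n\cap Q$ a lattice of $M=\lceil\eps nL\rceil$ equally spaced points. For large $n$ there are at most $n(\nu(Q)+2\eps L)$ points in all. Take the function from \eqref{bump} and multiply it by a suitable number in $(0,1]$. We get an $L$-periodic function $\psi_Q$ that vanishes at all these points and satisfies
\begin{equation}\label{psiQ}
A(\psi_Q)\le\int_Q\psi_Q=Z_sLq_Qn^{-2s}.
\end{equation}
Let $b_k$ be its Fourier coefficients, with the origin at a lattice point. Since $\psi_Q$ vanishes on the lattice, $\sum_lb_{r+lM}=0$ for every $r$. For $|r|\le M/2$, the Cauchy--Schwarz inequality therefore gives
$$|b_r|^2\le C(L/M)^{2s}\sum_{l\ne0}|\lambda_{r+lM}|^{2s}|b_{r+lM}|^2.$$
For $|k|>M/2$ we have $1\le C(L/M)^{2s}|\lambda_k|^{2s}$. Summing, we obtain
\begin{equation}\label{poinc}
\int_Q\psi_Q^2\le C(\eps n)^{-2s}A(\psi_Q)\le C_\eps Ln^{-4s},
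\end{equation}
where $C_\eps$ depends only on $\eps$ and $s$.

\emph{Step 2: gluing.} The function $\psi=\sum_Q\rho_Q\chi_Q\psi_Q$ vanishes on $D_n$. By \eqref{psiQ} and \eqref{poinc},
\begin{equation}\label{num}
n^{2s}\int h'\psi=S+n^{2s}\sum_Q\rho_Q\int_Q(h'\chi_Q-\rho_Q)\psi_Q\ge S-C_1\eta,
\end{equation}
where $C_1$ does not depend on $L$ or on the functions $\chi_Q$.

To estimate $\|\psi\|_*$, let $\Lambda$ be the Fourier multiplier with symbol $m(\lambda)=(1+\lambda^2)^{s/2}$. Return to the original origin in the Fourier series of $\psi_Q$, which does not change $|b_k|$. The Fourier transform of $\Lambda(\chi_Q\psi_Q)-\chi_Q\Lambda\psi_Q$ is
$$\sum_kb_k\,\widehat\chi_Q(\lambda+\lambda_k)\big(m(\lambda)-m(\lambda_k)\big).$$
Here $|m(\lambda)-m(\lambda_k)|\le C(1+|\lambda+\lambda_k|)^2(1+|\lambda_k|)^{s-1}$, and $\widehat\chi_Q$ decreases rapidly. By the Cauchy--Schwarz inequality,
$$\|\Lambda(\chi_Q\psi_Q)-\chi_Q\Lambda\psi_Q\|_{L^2(\R)}^2\le C\sum_k(1+|\lambda_k|)^{2s-2}|b_k|^2.$$
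Split the last sum at a large fixed frequency. Using \eqref{poinc} below this frequency and \eqref{psiQ} above it, we see that the sum is $o(n^{-2s})$. The same splitting gives $\int_Q(\Lambda\psi_Q)^2\le A(\psi_Q)+o(n^{-2s})$. The functions $\chi_Q\Lambda\psi_Q$ have disjoint supports, so
$$\frac1{2\pi}\int|\widehat\psi|^2(1+\lambda^2)^sd\lambda=\|\Lambda\psi\|_{L^2}^2\le(S+o(1))n^{-2s}.$$
Also $\sup|\widehat\psi|=O(n^{-2s})$ by \eqref{poinc}, so bounded frequencies contribute $O(n^{-4s})$ to $\|\psi\|_*^2$. Condition (A) now yields
\begin{equation}\label{den}
\|\psi\|_*^2\le\frac{S+o(1)}{2\pi c_H\sigma^2}\,n^{-2s}.
\end{equation}

\emph{Step 3: passage to the limit.} From \eqref{test}, \eqref{num} and \eqref{den},
$$\liminf_{n\to\infty}n^{2s}\Delta(D_n)\ge2\pi c_H\sigma^2\,\frac{(S-C_1\eta)_+^2}S.$$
Let $L\to0$ and choose the cutoffs so that $\eta\to0$. By the Lebesgue differentiation theorem and bounded convergence, $S\to Z_s\int_a^bh'^2(p+2\eps)^{-2s}$. It remains to let $\eps\to0$, $a\to0$ and $b\to T$.
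\end{proof}

Under (B) the number
$$J=\int_0^T|h'(t)|^\kappa dt$$
is finite. Suppose that $J>0$, and put $p^*=|h'|^\kappa/J$. The \emph{quantile design} $D_n^*$ consists of points $t_1<\dots<t_n=T$ with $\int_0^{t_j}p^*=j/n$. Put $t_0=0$ and call the intervals $U_j=[t_{j-1},t_j]$ cells. Let $\bar h_n$ be the step function that equals, on each cell, the mean value of $h$ over that cell.

\begin{theorem}\label{optimal}
Assume {\rm(A)}, {\rm(B)} and $J>0$. Then the following hold.
\begin{enumerate}[\rm(i)]
\item $\displaystyle\lim_{n\to\infty}n^{1+2H}\Delta_n=|\zeta(-2H)|\,\sigma^2J^{2+2H}$.
\item If $\#D_n\le n$ and $\Delta(D_n)/\Delta_n\to1$, then $n^{-1}\sum_{t\in D_n}\delta_t$ converges weakly to $p^*(t)dt$.
\item If $(\mathrm B_\infty)$ holds, then $\Delta(D_n^*)/\Delta_n\to1$ and $\|h-\bar h_n\|^2/\Delta_n\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $\#D_n\le n$. Every subsequence has a further subsequence along which $\nu_n$ converges weakly to a measure $\nu$ of mass at most $1$. If $\int h'^2p^{-2s}<\infty$, then H\"older's inequality gives
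$$J^{2s+1}\le\Big(\int_0^Th'^2p^{-2s}\Big)\Big(\int_0^Tp\Big)^{2s}\le\int_0^Th'^2p^{-2s}.$$
So Theorem \ref{lower} implies that $\liminf n^{2s}\Delta_n\ge z_H\sigma^2J^{2s+1}$. Equality in both of the above inequalities forces $p=p^*$, and then $\nu$ has no singular part. Hence (ii) follows from (i), and only upper bounds remain to be proved.

\emph{Upper bound under $(\mathrm B_\infty)$.} For an interval $U\subset[0,T]$, let $d_U(x)$ be the distance from $x\in U$ to the ends of $U$, and put
\begin{equation}\label{eU}
e_U=\Big(h-\frac1{|U|}\int_Uh\Big)\ind U,\qquad\cE(U)=\int_Ud_U(x)^H|h'(x)|dx.
\end{equation}
Write $e_j=e_{U_j}$, so that $h-\bar h_n=\sum_je_j$. Fix $\delta>0$. Choose a finite union $K$ of compact intervals in $\{t\in(0,T):h'(t)\ne0\}$ with $\int_Kp^*\ge1-\delta$. At most $\delta n+O(1)$ cells are not contained in $K$. By Lemmas \ref{orth} and \ref{cells},
\begin{equation}\label{outside}
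\Big\|\sum_{U_j\not\subset K}e_j\Big\|_H^2\le(C\delta+o(1))\,n^{-2s},
\end{equation}
where $C$ does not depend on $\delta$.

Uniformly over the cells contained in $K$, we have $\ell_j:=|U_j|\sim1/(np^*(t_j))$, and therefore $\ell_j^{2+2H}h'(t_j)^2\sim(J/n)^{2+2H}$. Put
$$\varsigma(u)=(u-\tfrac12)\ind{[0,1]}(u),\qquad r(m)=\pair{\varsigma,\varsigma(\cdot-m)}_H.$$
Fix $m\in\Z$ and let $U_j,U_{j+m}\subset K$. The functions
$$u\mapsto e_{j+m}(t_{j-1}+\ell_ju)/(\ell_jh'(t_j))$$
have uniformly bounded variation and uniformly bounded supports. Their derivatives converge weakly, as measures and uniformly in $j$, to the derivative of $\varsigma(\cdot-m)$. By \eqref{BV} and scaling,
$$\pair{e_j,e_{j+m}}_H=(J/n)^{2+2H}(r(m)+o(1)).$$
For $|m|\ge2$ the same scalar product equals
$$H(2H-1)\iint e_j(x)e_{j+m}(y)|x-y|^{2H-2}dx\,dy.$$
Both functions have integral zero and $L^1$ norm $O(n^{-2})$. Their supports have length $O(n^{-1})$ and are at least $c|m|/n$ apart, because $p^*$ is bounded on the convex hull of $K$. Hence the product is $O(n^{-2-2H}|m|^{2H-4})$, uniformly in $j$ and $m$. By dominated convergence,
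\begin{equation}\label{inside}
n^{2s}\Big\|\sum_{U_j\subset K}e_j\Big\|_H^2\to J^{2+2H}\sum_{m\in\Z}r(m)\int_Kp^*.
\end{equation}
We have $|\widehat\varsigma(\lambda)|\le C\min(|\lambda|,|\lambda|^{-1})$, and $|\widehat\varsigma(2\pi k)|=|2\pi k|^{-1}$ for $k\ne0$. So the Poisson summation formula gives
$$\sum_mr(m)=2\pi\sum_{k\ne0}|\widehat\varsigma(2\pi k)|^2f_H(2\pi k)=z_H.$$
Combining \eqref{outside} with \eqref{inside} and letting $\delta\to0$, we get
$$\limsup_{n\to\infty}n^{2s}\|h-\bar h_n\|_H^2\le z_HJ^{2+2H}.$$
By Lemma \ref{cells}, $\max_j\cE(U_j)^2=o(n^{-2s})$. The second bound of Lemma \ref{orth} then gives $\limsup n^{2s}\|h-\bar h_n\|^2\le z_H\sigma^2J^{2+2H}$. Since $\Delta_n\le\Delta(D_n^*)\le\|h-\bar h_n\|^2$, this proves (iii), and also (i) under $(\mathrm B_\infty)$.

\emph{Upper bound under {\rm(B)}.} Fix small $\eps,\delta>0$. Cutting off and mollifying $h'$, we find a function $g$ on $[0,T]$ with $0\not\equiv g'\in C_c^\infty(0,T)$ and
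$$|h'-g'|\le\eps\,d^{\beta/2-H-1}.$$
Put $m=\lceil\delta n\rceil$ and $q=2(1+H)/\beta$. The points $\frac T2(j/m)^q$, $0\le j\le m$, and their reflections about $T/2$ divide $[0,T]$ into $2m$ intervals. Each such interval $U$ satisfies
$$\int_Ud_U^H\,d^{\beta/2-H-1}\le Cm^{-1-H}.$$
For the two end intervals this follows from $d_U\le d$. For the $j$-th interval from an end, $j\ge2$, it follows from $|U|\le Cj^{-1}(j/m)^q$ and $d\ge c(j/m)^q$. By Lemma \ref{orth}, $h-g$ is within $C\eps m^{-s}$ of a step function with these knots.

Add to these knots the quantile design of size $n-2m$ for $g$, which satisfies $(\mathrm B_\infty)$. The triangle inequality gives
$$\limsup_{n\to\infty}n^s\Delta_n^{1/2}\le(1-2\delta)^{-s}z_H^{1/2}\sigma\Big(\int_0^T|g'|^\kappa\Big)^{1+H}+C\eps\delta^{-s}.$$
As $\eps\to0$, the integral tends to $J$. Letting then $\delta\to0$, we obtain (i).
\end{proof}

\begin{remark}
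Let $\rho\in C[0,T]$, $\rho\not\equiv0$, and $h(t)=\int_t^T\rho$. Then (B) holds, and $\Delta(D)$ is the mean-square error of the best predictor of $\int_0^T\rho(t)Y(t)dt$ from $\{Y(t):t\in D\}$. Thus Theorem \ref{optimal} also gives the sharp constant for weighted integration of fBm. For $H=\frac12$ we recover the constant $\frac1{12}\sigma^2(\int|\rho|^{2/3})^3$ of \cite{SY1}.
\end{remark}

We return to \eqref{model}. From now on $f=\sigma^2f_{H_1}+f_{H_2}$, $H=H_1$ and $G(t)=t$. The weight below is taken with respect to $dX$, as in \cite{MRS}. In \cite{Mi} the same symbol denotes the weight with respect to a transformed process.

\begin{lemma}\label{weight}
For every $T>0$ there is a unique $h_T\in\HH_T$ with $\pair{h_T,\ind{[0,t]}}=t$ for all $t\in[0,T]$. It is smooth and not constant on $(0,T)$, and
\begin{equation}\label{deriv}
|h_T^{(k)}(t)|\le C_k\,d(t)^{1/2-H_1-k},\qquad k\ge1.
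\end{equation}
Moreover,
\begin{equation}\label{shift}
c\tau\le\|h_T-h_T(\cdot-\tau)\|^2\le C\tau,\qquad0<\tau\le T/4.
\end{equation}
\end{lemma}
\begin{proof}
Taking in \eqref{dual} a function with $\psi'=1$ near $[0,T]$, we see that $g\mapsto\int g$ is a bounded functional on $\HH_T$. Let $h=h_T$ be the element that represents it. Then $\I_T=\sup(\int g)^2/\|g\|^2$, where the supremum is over step functions on $[0,T]$. Replacing $g$ by $g(\cdot/r)$ and using the self-similarity of both components, we get
\begin{equation}\label{scale}
r^{2-2H_2}\I_T\le\I_{rT}\le r^{2-2H_1}\I_T,\qquad r\ge1.
\end{equation}

For any compact interval $U$, define $\HH_U$ and $h_U$ in the same way. If $U\subset V$, then $h_U$ is the projection of $h_V$ onto $\HH_U$, so
$$\|h_V-h_U\|^2=\I_{|V|}-\I_{|U|}.$$
Put $h^\tau=h(\cdot-\tau)=h_{[\tau,T+\tau]}$. Comparing $h$ and $h^\tau$ with $h_{[0,T+\tau]}$ and using \eqref{scale}, we obtain the upper bound in \eqref{shift}.

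For the lower bound, take $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-T,T/3]$ and to $0$ on $[2T/3,\infty)$. Multiplication by $\chi$ is bounded in the norm $\|\cdot\|$. Indeed, it acts on Fourier transforms as convolution with a Schwartz function, and each $|\lambda|^{1-2H_i}$ is a Muckenhoupt $A_2$ weight. Approximating $h$ by step functions shows that $g=\chi h^\tau+(1-\chi)h^{-\tau}$ belongs to $\HH_{[\tau,T-\tau]}$. By \eqref{scale},
$$c\tau\le\I_T-\I_{T-2\tau}\le\|h-g\|^2\le C\|h-h^\tau\|^2.$$

By Lemma \ref{interior}, $h$ is smooth on $(0,T)$. Let $t\le T/4$. The difference $h-h^t$ is orthogonal to $C_c^\infty(t,T)$. Apply Lemma \ref{interior} to it with $x=2t$ and $r=t/2$. By \eqref{shift},
$$|h^{(k)}(2t)-h^{(k)}(t)|\le C_kt^{1/2-H_1-k}.$$
For $k\ge1$ the exponent is negative. Summing over $t,2t,4t,\dots$ until we reach $(T/4,T/2]$, we get \eqref{deriv} for $t\le T/2$. The other half follows from $h(T-t)=h(t)$, which holds by uniqueness.

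If $h$ were constant, then $\mathsf E\,Y(t)Y(T)$ would be linear in $t\in[0,T]$. But its second derivative is unbounded near $0$, because at least one of the indices differs from $\frac12$.
\end{proof}

We can now answer the question posed in Section \ref{intro}.

\begin{theorem}\label{mixing}
Consider the model \eqref{model} with any $0<H_1<H_2<1$, $\sigma>0$ and $T>0$. The number $J=\int_0^T|h_T'|^{1/(1+H_1)}$ is positive and finite, and
\begin{equation}\label{var}
\inf_{\#D\le n}\Var\widehat\theta_D=\frac1{\I_T}+\frac{|\zeta(-2H_1)|\,\sigma^2J^{2+2H_1}+o(1)}{\I_T^2\;n^{1+2H_1}}.
\end{equation}
The expansion \eqref{var} is attained by the MLE on the quantile design of the density $p^*=|h_T'|^{1/(1+H_1)}/J$. On the same design it is also attained by the unbiased estimator
$$\widetilde\theta_n=\frac1{\I_T}\sum_{j=1}^n\frac{X(t_j)-X(t_{j-1})}{t_j-t_{j-1}}\int_{t_{j-1}}^{t_j}h_T(t)dt.$$
Every sequence of designs of size at most $n$ that attains \eqref{var} has the limit density $p^*$.
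\end{theorem}
\begin{proof}
By Lemma \ref{weight}, $J>0$ and $(\mathrm B_\infty)$ holds with $\beta=\frac12$. Since $\Var\widehat\theta_D=1/(\I_T-\Delta(D))$, all claims about the MLE follow from Theorem \ref{optimal}.

Next, $\widetilde\theta_n=\I_T^{-1}\int\bar h_n\,dX$ and $\int\bar h_n=\int h_T=\I_T$. So $\widetilde\theta_n$ is unbiased, and $\pair{h_T,\bar h_n-h_T}=0$. Hence
$$\Var\widetilde\theta_n=\I_T^{-1}+\I_T^{-2}\|h_T-\bar h_n\|^2,$$
and Theorem \ref{optimal}(iii) applies.
\end{proof}

Equidistant sampling converges at a slower rate.

\begin{theorem}\label{equi}
In the model \eqref{model}, let $H_1\ne\frac12$ and $D_n=\{jT/n:1\le j\le n\}$. Then $c/n\le\Delta(D_n)\le C/n$ for all large $n$.
\end{theorem}
\begin{proof}
Put $\delta=T/n$ and $h=h_T$. By \eqref{deriv}, the $j$-th interval $U$ of the design, counted from the nearer end of $[0,T]$, has $\cE(U)\le C\delta^{1/2}j^{-1/2-H}$. So the upper bound follows from Lemma \ref{orth}.

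For the lower bound, consider the seminorms
$$M_R(g)=\Big(\int_{|\lambda|>R}|\widehat g|^2f\,d\lambda\Big)^{1/2}\le\|g\|.$$
By \eqref{shift}, $\int|\widehat h|^2|e^{i\lambda\tau}-1|^2f\,d\lambda\asymp\tau$ for small $\tau$. Let $R$ be large. Averaging over $\tau\in(0,2/R)$ gives $M_R(h)^2\le C/R$, and taking $\tau=1/R$ gives $\int_{|\lambda|\le R}\lambda^2|\widehat h|^2f\le CR$. Therefore
$$c\tau\le C\tau^2R+4M_R(h)^2.$$
Taking for $\tau$ a small multiple of $1/R$, we conclude that $M_R(h)\asymp R^{-1/2}$.

Now let $g=P_{D_n}h$. The function $|\lambda\widehat g(\lambda)|^2$ is even and has period $2\pi/\delta$, so it has the same integral over all intervals $[k\pi/\delta,(k+1)\pi/\delta]$. Also $f(\lambda)/\lambda^2\asymp|\lambda|^{-1-2H}$ for $|\lambda|\ge\pi/T$. It follows that
$$M_{N\pi/\delta}(g)\asymp N^{-H}M_{\pi/\delta}(g),$$
with constants independent of $n$ and of the integer $N\ge1$. Suppose that $\|h-g\|=o(\sqrt\delta)$ along a subsequence. For each fixed $N$ we may then replace $g$ by $h$ in the last relation as $n\to\infty$. This gives $N^{-1/2}\asymp N^{-H}$ uniformly in $N$, which is false for $H\ne\frac12$.
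\end{proof}

\begin{remark}
The proofs of Lemma \ref{weight} and Theorems \ref{mixing} and \ref{equi} apply without change to any finite sum of independent fBms that is not a Wiener process. Then $H_1$ is the smallest index, and $H_2$ in \eqref{scale} is the largest. For a single fBm with $H\ne\frac12$, the weight is proportional to $(t(T-t))^{1/2-H}$, see \cite{NVV}. So the density $p^*$ is explicit. It is symmetric about $T/2$, and under it $(2t/T-1)^2$ has the beta distribution with parameters $\frac{1+\kappa}2$ and $\frac\kappa2$.
\end{remark}

\begin{remark}
Several ingredients have precedents. Optimality of the rectangle rule is classical for periodic Sobolev classes of integer order \cite{Zh}, and is known for classes defined by differential operators with real spectrum \cite{Ch}. For fixed $a$, the estimates in Lemma \ref{circle} are elementary instances of this kind. Writing a power kernel as a positive mixture of simpler kernels with a common minimizer is the principle behind universal optimality \cite{CK}. The computation \eqref{inside} is in the spirit of \cite{Be}, \cite{St}. In Lemma \ref{weight} we combine the rescaling of the horizon used in \cite{Mi} with a comparison of translates, as in elliptic regularity theory \cite{Sa}.
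\end{remark}

\section{Appendix}\label{app}

We use the notation \eqref{eU}. For an interval $U$, define a seminorm $[\psi]_U$ by
$$[\psi]_U^2=\iint_{U\times U}\frac{(\psi(x)-\psi(y))^2}{|x-y|^{1+2s}}\,dx\,dy\quad\text{if }s<1,\qquad[\psi]_U^2=\int_U\psi'^2\quad\text{if }s=1,$$
$$[\psi]_U^2=\iint_{U\times U}\frac{(\psi'(x)-\psi'(y))^2}{|x-y|^{2s-1}}\,dx\,dy\quad\text{if }s>1.$$
We recall two standard facts, see \cite{DPV}. First, $[\psi]_\R^2$ is a constant multiple of $\int|\widehat\psi|^2|\lambda|^{2s}d\lambda$. Second, $W^{s,2}(0,1)$ embeds into the H\"older space $C^{s-1/2}[0,1]$ for $\frac12<s<\frac32$. Combine this embedding with the Poincar\'e inequality and scaling. If $L_U\psi$ is the affine function that agrees with $\psi$ at the ends of $U$, we get
\begin{equation}\label{morrey}
|\psi(x)-L_U\psi(x)|\le Cd_U(x)^H[\psi]_U,\qquad x\in U.
\end{equation}

\begin{lemma}\label{orth}
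Assume {\rm(A)} and {\rm(B)}. Let $e=\sum_Ue_U$, where $U$ runs over a finite family of intervals in $[0,T]$ with disjoint interiors. Then, for every $\eps>0$,
$$\|e\|_H^2\le C\sum_U\cE(U)^2,\qquad\|e\|^2\le(1+\eps)\sigma^2\|e\|_H^2+C_\eps\max_U\cE(U)^2.$$
The constants depend neither on $h$ nor on the family.
\end{lemma}
\begin{proof}
For $x\in U=[a,b]$, put $u_x=\ind{[a,x]}-\frac{x-a}{b-a}\ind U$. Then $\int u_x=0$ and $\|u_x\|_{L^1}\le2d_U(x)$. Moreover,
$$e_U=-\int_Uh'(x)u_x\,dx,$$
because both sides have derivative $h'$ inside $U$ and integral zero. For a Schwartz function $\psi$ we have $\int u_x\psi'=\psi(x)-L_U\psi(x)$. By \eqref{morrey} and the inequality $\sum_U[\psi]_U^2\le[\psi]_\R^2$,
$$\Big|\int e\psi'\Big|\le C\sum_U\cE(U)[\psi]_U\le C\Big(\sum_U\cE(U)^2\Big)^{1/2}[\psi]_\R.$$
The first bound follows by duality.

Since $\int u_x=0$, we have $|\widehat u_x(\lambda)|\le2|\lambda||U|d_U(x)$. Therefore
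$$|\widehat e(\lambda)|\le2|\lambda|T^{1-H}\sum_U|U|\,\cE(U)\le2|\lambda|T^{2-H}\max_U\cE(U).$$
Choose $R$ so that $f\le(1+\eps)\sigma^2f_H$ for $|\lambda|>R$. Using the last estimate for $|\lambda|\le R$, we get the second bound.
\end{proof}

The next lemma controls the cells near the endpoints and near the zeros of $h'$. It needs no lower bound for $|h'|$.

\begin{lemma}\label{cells}
Assume $(\mathrm B_\infty)$ and $J>0$. Every cell $U$ of $D_n^*$ satisfies $\cE(U)\le Cn^{1/4}n^{-1-H}$. All but $O(n^{1/4}\log n)$ cells satisfy $\cE(U)\le Cn^{-1-H}$. In particular, the exceptional cells contribute $o(n^{-2s})$ to $\sum_U\cE(U)^2$.
\end{lemma}
\begin{proof}
Consider the auxiliary points $\frac T2(1+n^{-1/4})^{-i}$, $i=0,1,\dots$, up to the first one that does not exceed $n^{-2/\beta}$, together with their reflections about $T/2$. There are $O(n^{1/4}\log n)$ of them. They divide $[0,T]$ into two end intervals and inner intervals $W$ with $|W|=n^{-1/4}\min_Wd$. Since $d_U\le d$, the end intervals contribute at most $Cn^{-2}$ to $\cE(U)$.

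On polynomials of degree at most $10$ on $[0,1]$, the supremum norm is bounded by a constant times the $L^\kappa$ quasinorm. By Taylor's formula and scaling, any subinterval $V$ of an inner interval satisfies
\begin{equation}\label{remez}
\begin{aligned}
|V|^{1+H}\sup_V|h'|&\le C\Big(\int_V|h'|^\kappa\Big)^{1+H}+C|V|^{12+H}\sup_V|h^{(12)}|\\
&\le C\Big(\int_V|h'|^\kappa\Big)^{1+H}+Cn^{-3}.
\end{aligned}
\end{equation}
Each cell has $\int_U|h'|^\kappa=J/n$. So $\cE(U)\le Cn^{-1-H}$ whenever the interior of $U$ contains no auxiliary point. This leaves $O(n^{1/4}\log n)$ cells.

Cut such a cell $U$ at the auxiliary points, and let $V$ be a piece outside the end intervals. If $V$ shares an end with $U$, then $d_U\le|V|$ on $V$. Otherwise $V$ is a whole inner interval, and $d_U\le d\le2n^{1/4}|V|$ on $V$. Summing \eqref{remez} over the pieces, we obtain
$$\cE(U)\le Cn^{H/4}\Big(\Big(\int_U|h'|^\kappa\Big)^{1+H}+n^{-2}\Big)\le Cn^{1/4}n^{-1-H}.$$
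The exceptional cells thus contribute $O(n^{3/4}\log n\cdot n^{-2-2H})=o(n^{-2s})$.
\end{proof}

\begin{lemma}\label{interior}
Let $f=\sigma^2f_{H_1}+f_{H_2}$, $0<r\le T$ and $x\in\R$. Let $w$ be a compactly supported real distribution with $\|w\|<\infty$. Suppose that, for some constant $\gamma$,
$$\pair{w,\varphi}=\gamma\int\varphi\qquad\text{for all }\varphi\in C_c^\infty(x-2r,x+2r).$$
Then $w$ is smooth on $(x-r,x+r)$, and $|w^{(k)}(x)|\le C_kr^{-H_1-k}\|w\|$ for all $k\ge0$. The constants do not depend on $w$, $\gamma$, $x$ or $r$.
\end{lemma}
\begin{proof}
The norm of $w(x+r\,\cdot)$ with respect to the density $\sigma^2f_{H_1}+r^{2H_2-2H_1}f_{H_2}$ equals $r^{-H_1}\|w\|$. So we may take $x=0$, $r=1$ and $f=\sigma^2f_{H_1}+bf_{H_2}$, provided that the estimates are uniform for bounded $b\ge0$.

Define a tempered distribution $u$ by $\widehat u=2\pi f\widehat w$. Then $\int u\varphi=\pair{w,\varphi}$ for Schwartz functions $\varphi$. Hence $u=\gamma$ on $(-2,2)$, and $|\gamma|\le C\|w\|$. Take an even $\phi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and write
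$$w^{(k)}=v+K*u,\qquad\widehat v=(-i\lambda)^k\phi\,\widehat w,\qquad\widehat K=\frac{(-i\lambda)^k(1-\phi)}{2\pi f}.$$
Since $1/f\le C|\lambda|^{2H_1-1}$, the function $v$ is continuous and bounded by $C\|w\|$.

The function $\widehat K$ is smooth, and its $j$-th derivative is $O((1+|\lambda|)^{k+2H_1-1-j})$, uniformly in $b$. Therefore $K_1=(1-\phi)K$ is a Schwartz function, with seminorms bounded uniformly in $b$. So $(K_1*u)(y)=\pair{w,K_1(y-\cdot)}$ is continuous in $y$ and bounded by $C\|w\|$.

The remaining part $\phi K$ is supported in $[-1,1]$. Since $\widehat K(0)=0$, on $(-1,1)$ the convolution $(\phi K)*u$ equals the constant $-\gamma\int K_1$, which is also bounded by $C\|w\|$. Thus every derivative $w^{(k)}$ is continuous on $(-1,1)$ and is bounded there by $C_k\|w\|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Be} K. Benhenni, Approximating integrals of stochastic processes: extensions. J. Appl. Probab. \textbf{35} (1998), 843--855.

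\bibitem{CCK} C. Cai, P. Chigansky, M. Kleptsyna, Mixed Gaussian processes: a filtering approach. Ann. Probab. \textbf{44} (2016), 3032--3075.

\bibitem{Ch} M. A. Chakhkiev, Linear differential operators with real spectrum, and optimal quadrature formulas. Izv. Akad. Nauk SSSR Ser. Mat. \textbf{48} (1984), 1078--1108.

\bibitem{CK} H. Cohn, A. Kumar, Universally optimal distribution of points on spheres. J. Amer. Math. Soc. \textbf{20} (2007), 99--148.

\bibitem{DPV} E. Di Nezza, G. Palatucci, E. Valdinoci, Hitchhiker's guide to the fractional Sobolev spaces. Bull. Sci. Math. \textbf{136} (2012), 521--573.

\bibitem{IL} J. Istas, C. Laredo, Estimating functionals of a stochastic process. Adv. Appl. Probab. \textbf{29} (1997), 249--270.

\bibitem{Mi} Yu. Mishura, Maximum likelihood drift estimation for the mixing of two fractional Brownian motions. arXiv:1506.04731 (2015).

\bibitem{MRS} Yu. Mishura, K. Ralchenko, S. Shklyar, Parameter estimation for Gaussian processes with application to the model with two independent fractional Brownian motions. arXiv:1808.08417 (2018).

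\bibitem{MRY} Yu. Mishura, K. Ralchenko, M. Yakovliev, Drift parameter estimation in the double mixed fractional Brownian model via solutions of Fredholm equations with singular kernels. arXiv:2603.05244 (2026).

\bibitem{MV} Yu. Mishura, I. Voronov, Construction of maximum likelihood estimator in the mixed fractional--fractional Brownian motion model with double long-range dependence. Mod. Stoch. Theory Appl. \textbf{2} (2015), 147--164.

\bibitem{NVV} I. Norros, E. Valkeila, J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. Bernoulli \textbf{5} (1999), 571--587.

\bibitem{Ri1} K. Ritter, Asymptotic optimality of regular sequence designs. Ann. Statist. \textbf{24} (1996), 2081--2096.

\bibitem{Ri2} K. Ritter, Average-Case Analysis of Numerical Problems. Lecture Notes in Math. \textbf{1733}, Springer, 2000.

\bibitem{SY1} J. Sacks, D. Ylvisaker, Designs for regression problems with correlated errors. Ann. Math. Statist. \textbf{37} (1966), 66--89.

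\bibitem{SY3} J. Sacks, D. Ylvisaker, Designs for regression problems with correlated errors III. Ann. Math. Statist. \textbf{41} (1970), 2057--2074.

\bibitem{Sa} G. Savar\'e, Regularity results for elliptic equations in Lipschitz domains. J. Funct. Anal. \textbf{152} (1998), 176--201.

\bibitem{St} M. L. Stein, Predicting integrals of stochastic processes. Ann. Appl. Probab. \textbf{5} (1995), 158--170.

\bibitem{Zh} A. A. Zhensykbaev, Monosplines of minimal norm and the best quadrature formulae. Russian Math. Surveys \textbf{36} (1981), no. 4, 121--180.

\end{thebibliography}
\end{document}
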